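\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\GG}{\mathbb G}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\varepsilon}
\newcommand{\Ev}{\mathsf E}
\newcommand{\Od}{\mathsf O}
\newcommand{\Send}{\mathrm{Send}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Policy Iteration for Controlled Diffusions\\ Converges at a Polynomial Rate, and No Faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

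\begin{document}
\maketitle

\begin{abstract}
We study policy iteration for a uniformly elliptic diffusion that is observed and controlled with a small time step $\Delta t$. Geometric convergence is known when the control acts only on the drift. We determine the nature of the rate when it also acts on the noise. For Lipschitz data, the error after $n$ iterations with advantage errors of size $\delta$ is at most $C(1/n+\delta)^{\alpha}$, uniformly in $\Delta t$. No regularisation or smallness condition is needed. Conversely, for every $k$ we construct a two-dimensional problem, with four constant diffusion matrices and a $C^k$ reward, on which the error is at least $cn^{-(k+3)}$ for all small time steps. Geometric convergence fails even for $C^\infty$ data. Halving the error can take $\Delta t^{-(1-\kappa)}$ iterations for any $\kappa>0$, whereas $\Delta t^{-1}$ iterations always give the exact solution. The lower bounds hold for every method that moves to policies of nonnegative advantage.
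\end{abstract}

\section{Introduction}

Let $V$ be the optimal value of a controlled diffusion,
\begin{equation}\label{eq:V}
\begin{aligned}
V(t,x)&=\sup_{(a_s)}\EE\Big[\int_t^1 r(s,X_s,a_s)\,ds+g(X_1)\,\Big|\,X_t=x\Big],\\
dX_s&=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s .
\end{aligned}
\end{equation}
The state lies in the torus $\TT^d=\RR^d/\ZZ^d$, the actions lie in a set $\cA$, and $W$ is a Brownian motion. Most reinforcement learning (RL) methods for \eqref{eq:V} alternate between evaluating the current policy and improving it. Their common model is Howard's policy iteration \cite{howard}.

Kobeissi and Bach \cite{kb} asked which RL methods remain effective as the time step vanishes. They showed how to adapt temporal difference (TD) learning, which performs the evaluation. They left the improvement step for future work, expecting it to be the easier half of the problem, and recalled the super-linear convergence of policy iteration. Existing theory supports this expectation when $\sigma$ does not depend on the action, or when the discretisation is fixed. When $\sigma$ is controlled, the Hamilton--Jacobi--Bellman (HJB) equation is fully nonlinear, and we know of no general rate that is uniform in the time step.

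We prove that such a rate exists and that it is polynomial in the worst case. In particular, the improvement step has a high-frequency difficulty of its own, which persists under exact evaluation.

\subsection{Definitions of the main objects}

\paragraph{The decision process.}
Write $h=\Delta t=1/N$ and $\GG=\{0,h,\dots,1-h\}$. As in \cite{kb}, transitions follow the Euler--Maruyama scheme,
\begin{equation}\label{eq:euler}
X_{t+h}=X_t+h\,b(t,X_t,a_t)+\sqrt h\,\sigma(t,X_t,a_t)\,\xi_t ,
\end{equation}
with independent standard Gaussian vectors $\xi_t$. Each step earns $h\,r(t,X_t,a_t)$, and $g(X_1)$ is earned at the end. A \emph{strategy} is any non-anticipative choice of actions. A \emph{policy} $\pi$ draws $a_t$ from a Borel kernel $\pi(\cdot|t,X_t)$. Its value is $V^\pi$, and $V^*$ is the optimal value at this time step. The \emph{advantage} of an action is
\[
A^\pi(t,x,a)=r(t,x,a)+\tfrac1h\big(\EE[V^\pi(t+h,X_{t+h})\,|\,X_t=x,\ a_t=a]-V^\pi(t,x)\big).
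\]
Up to its sign, this is the mean of the rescaled temporal difference of \cite{kb}. We write $A^\pi(t,x,\pi')$ for its average under $\pi'(\cdot|t,x)$, so that $A^\pi(t,x,\pi)=0$.

\paragraph{The algorithms.}
For a sequence of policies $(\pi_n)_{n\ge0}$, put $V_n=V^{\pi_n}$ and $A_n=A^{\pi_n}$. The sequence is \emph{$\delta$-greedy} if, for all $n,t,x$,
\begin{equation}\tag{$\delta$-PI}\label{eq:greedy}
A_n(t,x,\pi_{n+1})\ge\max_{a\in\cA}A_n(t,x,a)-\delta .
\end{equation}
This holds when one maximises an estimate of $A_n$ with uniform error $\delta/2$. Howard's algorithm is the case $\delta=0$. The sequence is \emph{improving} if, for all $n,t,x$,
\begin{equation}\tag{IMP}\label{eq:imp}
A_n(t,x,\pi_{n+1})\ge0 .
\end{equation}
Howard's algorithm is improving under any tie-breaking rule. So are its partial-update variants and exact conservative policy iteration \cite{kakade}. So is any update that maximises the advantage minus a divergence from $\pi_n$, such as projected policy gradient with arbitrary step sizes \cite{xiao}. Finally, a policy is \emph{myopic} if it only plays maximisers of $r(t,x,\cdot)$. This is the policy obtained from the usual initial guess $V=0$.

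\subsection{Motivations}

\paragraph{High-frequency control.}
A guarantee for TD learning gives a guarantee for control only if the outer loop converges and tolerates errors. The classical analysis requires about $1/\Delta t$ iterations and multiplies advantage errors by $1/\Delta t$ (Proposition \ref{prop:classical}). Both bounds are empty at the limit $\Delta t\to0$.

\paragraph{Fully nonlinear equations.}
The noise is controlled in portfolio selection, in pricing under uncertain volatility, and whenever an agent chooses the intensity of its exploration. Policy iteration is Newton's method for the corresponding HJB equations \cite{pb}. It is natural to ask whether its fast convergence survives the refinement of the discretisation.

\subsection{Main contributions}
\begin{itemize}
\item Theorem \ref{thm:upper} gives a polynomial rate and a stability estimate for \eqref{eq:greedy}. Both are uniform in $\Delta t$ and hold in every dimension, for every ellipticity ratio and every initial policy.
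\item Theorem \ref{thm:lower} gives a polynomial lower bound on a fixed problem with data of any prescribed finite smoothness. It also rules out geometric convergence for $C^\infty$ data.
\item The same theorem shows that uniform ellipticity alone cannot lower the exponent in the classical bound of $\Delta t^{-1}$ iterations.
\end{itemize}

\section{Assumptions}

Functions on the torus are identified with periodic functions on $\RR^d$. For some $K\ge1$, we assume the following.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The set $\cA$ is a compact metric space. The functions $b,\sigma,r$ are Borel, and continuous in $a$.
\item\label{A2} The functions $b,\sigma,r,g$ are bounded by $K$ and are $K$-Lipschitz in $x$.
\item\label{A3} We have $\sigma\sigma^\top\ge K^{-1}I_d$.
\end{enumerate}
There is no concavity assumption in the action. Greedy policies are thus merely measurable in general, and we have no uniform bound on the derivatives of $V_n$.

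\section{Preliminary results in the general case}

The first proposition collects classical facts \cite{bt,kakade}. Sums over times are taken in $\GG$.

\begin{proposition}\label{prop:classical}
For any policy $\pi$, the expected return of any strategy started at $(t,x)$ equals
\begin{equation}\label{eq:pdl}
V^\pi(t,x)+\EE\sum_{s\ge t}h\,A^\pi(s,X_s,a_s).
\end{equation}
An improving sequence satisfies $V_{n+1}\ge V_n$. A $\delta$-greedy sequence satisfies $V_{n+1}\ge V_n-\delta$, and $\|V^*-V_n\|_\infty\le2N\delta$ for $n\ge N$.
\end{proposition}

Ellipticity enters through the next result. It says that, up to a power, all policies agree on which sets are rarely visited. We equip $\GG\times\TT^d$ with its uniform probability measure $|\cdot|$ and the corresponding norm $\|\cdot\|_1$.

\begin{proposition}\label{prop:occ}
Under \ref{A1}--\ref{A3}, there are $C,p,\tau_0>0$, depending only on $d$ and $K$, with the following properties. For a Borel set $E\subset\GG\times\TT^d$, let $\Theta_E(t,x)=\EE\sum_{s\ge t}h\one_E(s,X_s)$, where $X_t=x$.
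\begin{enumerate}[(i)]
\item Under any strategy, $\Theta_E(t,x)\le h+C|E|^{1/(2d+2)}$.
\item Under any policy, $|E|\le C\tau+C(\|\Theta_E\|_1/\tau)^{1/p}$ whenever $h\le\tau\le\tau_0$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix \ref{app:tech}.

\section{Convergence results}

\subsection{A polynomial rate}

\begin{theorem}\label{thm:upper}
Under \ref{A1}--\ref{A3}, there are $C,\alpha>0$, depending only on $d$ and $K$, such that every $\delta$-greedy sequence satisfies
\[
\|V^*-V_n\|_\infty\le C\Big(\frac1n+\delta\Big)^{\alpha}
\qquad\text{for all }n\ge1\text{ and all }\Delta t .
\]
\end{theorem}

To obtain an $\ee$-optimal policy, it is therefore enough to solve $O(\ee^{-1/\alpha})$ evaluation problems, with advantage errors of order $\ee^{1/\alpha}$. Neither quantity depends on the frequency.

\subsection{No faster rate is possible}

The lower bounds use a very simple model, in which the controller selects one of two volatilities for each of two coordinates:
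\begin{equation}\label{eq:model}
d=2,\qquad \cA=\{\eta,1\}^2,\qquad b=0,\qquad \sigma(a)=\diag(a_1,a_2),\qquad g=0 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\kappa\in(0,1)$ and let $k\ge1$ be an integer. There are $\eta,c\in(0,1)$ such that, in the model \eqref{eq:model}, each bound below holds for every improving sequence started from a myopic policy, every $x$, and every $n$ with
\[
1\le n\le c\,\Delta t^{-(1-\kappa)} .
\]
\begin{enumerate}[(a)]
\item There is a reward of class $C^k$ in $(t,x)$, independent of $\Delta t$, for which
\[
V^*(0,x)-V_n(0,x)\ge c\,n^{-(k+3)} .
\]
\item There is a reward of class $C^\infty$, independent of $\Delta t$, for which
\[
V^*(0,x)-V_n(0,x)\ge c\exp\big(-c^{-1}(\ln n)^2\big).
\]
\item For each $\Delta t$, there is a reward of class $C^\infty$ for which
\[
V^*(0,x)-V_n(0,x)\ge\tfrac12\|V^*-V_0\|_\infty>0 .
\]
\end{enumerate}
\end{theorem}

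Take $k=1$, rescale the reward, and add uncontrolled Brownian coordinates if $d>2$. The two theorems then give the following.

\begin{corollary}
Let $d\ge2$ and let $K$ be large enough. Let $n(\ee)$ be the number of iterations that Howard's algorithm needs to reach accuracy $\ee$, in the worst case over time steps, initial policies and problems satisfying \ref{A1}--\ref{A3}. For small $\ee$,
\[
c\,\ee^{-1/4}\le n(\ee)\le C\ee^{-1/\alpha}.
\]
\end{corollary}

\begin{remark}
In (a) and (b), the bound for a given $n$ holds for all sufficiently small $\Delta t$. The slowness therefore does not come from an interaction between the data and a particular grid. In (c), the exponent cannot exceed one, since Howard's algorithm is exact after $\Delta t^{-1}$ iterations.
\end{remark}

\section{Extensions and limitations}

\subsection{Extensions}

\paragraph{The stationary case.}
Theorem \ref{thm:upper} also holds for stationary problems and policies with discount rate $\rho>0$, the main setting of \cite{kb}. The constants then depend on $\rho$. The changes to the proof are given at the end of Appendix \ref{app:upper}.

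\paragraph{Other evaluation methods.}
Only \eqref{eq:greedy} is used. The advantages may come from TD learning, from rollouts or from a PDE solver, with any parametrisation.

\subsection{Limitations}

\paragraph{The exponents.}
We show that the worst-case rate is polynomial, but we do not identify its exponent. The number $\alpha$ comes from the Krylov--Safonov theory and may be small.

\paragraph{The examples.}
Their rewards depend on time, their ellipticity ratio is large, and the initial policy is myopic. They do not describe typical instances. They do not cover entropy-regularised iterations, or backward induction, which changes the value function during a sweep.

\paragraph{The time step.}
We work uniformly in $\Delta t>0$. At $\Delta t=0$ the algorithm itself needs care, since a uniformly elliptic equation with measurable coefficients may fail to determine a unique process \cite{nadirashvili,safonov}.

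\section{Related works}

\paragraph{Policy iteration for diffusions.}
The subject goes back to Fleming \cite{fleming} and Puterman \cite{puterman}. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{kss} proved geometric convergence and stability under drift control. Jacka and Mijatovi\'c \cite{jm} gave general conditions for convergence, without a rate. With entropy regularisation, controlled noise has been treated when the control has a small effect on it \cite{twz} and in dimension one \cite{mwz}. Tang and Zhou \cite{tz} list control-dependent noise and the optimality of rates among the open questions of the area.

\paragraph{Fixed discretisations.}
Super-linear convergence on a fixed mesh is studied in \cite{sr,bmz}, and under a Cordes condition in \cite{ss}. Iteration bounds for finite decision processes grow with the effective horizon \cite{ye,scherrer}. Slow examples are known for general decision processes \cite{fearnley} and for optimal stopping \cite{rw}. They use actions that are not available to a uniformly elliptic diffusion.

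\paragraph{Continuous-time RL.}
Policy evaluation is analysed in \cite{kb,mou25}, and a framework for control is developed in \cite{jz}. Mou \cite{mou26} proves statistical guarantees for control when the noise is uncontrolled. Ma, Wang, Zhang and Zhou \cite{mwzz} analyse learning algorithms for entropy-regularised problems.

\paragraph{Origins of the tools.}
Proposition \ref{prop:occ} transfers estimates of Krylov and Safonov \cite{krylov,ks,krylov23} to the Euler scheme. The lower bound uses the idea, due to von Neumann \cite{vn} and to Moore and Shannon \cite{ms}, of building a reliable device recursively from unreliable ones. Coefficients with many nested scales appear in the non-uniqueness examples of \cite{nadirashvili,safonov}.

\section{Conclusion}

Policy iteration is robust to vanishing time steps even when the noise is controlled: it converges, and it tolerates evaluation errors, at rates independent of the frequency. Its worst-case speed is however polynomial, in contrast with the geometric speed under drift control. The obstruction lies in the improvement step and is shared by all methods satisfying \eqref{eq:imp}.

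\appendix

\section{Insights and informal discussion}

Nothing in this section is used in the proofs.

\paragraph{The upper bound.}
The values $V_n$ are bounded and nearly increasing, so some iteration makes little progress. By ellipticity, its advantage is small outside a set of small measure. On that set the advantage may be very large, so we cannot simply integrate it along an optimal trajectory. We instead copy the optimal actions outside the set and follow the current policy inside it, where the mean advantage is then zero.

\paragraph{The lower bound.}
Imagine a prize behind a long series of valves, each of which can be opened at a small cost. Opening a valve is useful only if the later ones are open, so an improving method opens them one at a time. A uniformly elliptic diffusion cannot reproduce this directly, since it quickly forgets whether it has passed a small valve.

We therefore protect this information at every scale. A coordinate stores a bit by staying near an even or an odd multiple of the current unit of length. A large valve is a series of $m$ smaller valves, each tried twice. It is reliably open if all of them are open, and reliably closed if two of them are closed. After $J$ levels, at least $(m-1)^J$ types of elementary valves must be opened to reach the prize. The main estimate, Lemma \ref{lem:screen}, says that a closed valve hides the prize from earlier ones. As a result, only $O(m^{\kappa J})$ useful types can be opened per iteration. Each level divides the time scale by $m^{1+o(1)}$, which gives the exponent in Theorem \ref{thm:lower}.

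\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Constants depend only on $d$ and $K$. Let $\zeta=1/n+\delta$. Since values are bounded by $2K$, we may assume that $\zeta$ is small. If $h\ge\zeta^{1/4}$, then $N\le\zeta^{-1/4}\le n$, and Proposition \ref{prop:classical} bounds the error by $2\zeta^{3/4}$. Assume from now on that $h<\zeta^{1/4}$.

\emph{First step: an iterate whose advantage is small in measure.}
Let $\Gamma_i=\max_aA_i\ge0$ and $U_i(t,x)=\EE^{\pi_{i+1}}\sum_{s\ge t}h\Gamma_i(s,X_s)$. By \eqref{eq:pdl} and \eqref{eq:greedy},
\[
0\le U_i\le V_{i+1}-V_i+\delta .
\]
Sum these inequalities over the last $M=\lfloor\zeta^{-1/2}\rfloor\le n$ indices. We obtain $i\in\{n-M,\dots,n-1\}$ such that
\[
\|U_i\|_1\le 4K/M+\delta\le C\sqrt\zeta,\qquad V_n\ge V_i-M\delta\ge V_i-\sqrt\zeta .
\]
Let $\lambda=\zeta^{1/8}$ and $E=\{\Gamma_i>\lambda\}$. Under $\pi_{i+1}$ we have $\Theta_E\le U_i/\lambda$. Proposition \ref{prop:occ}(ii) with $\tau=\lambda$ gives
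\begin{equation}\label{eq:Esmall}
|E|\le C\zeta^{1/8}+C\zeta^{1/(4p)} .
\end{equation}

\emph{Second step: a hybrid strategy.}
Fix $(t,x)$. Let $Y$ be an optimal trajectory from $(t,x)$, with actions $a_s^*$. Define $X$ from the same point and with the same noise. Its action is $a^*_s$ if $(s,X_s)\notin E$, and is drawn from $\pi_i(\cdot|s,X_s)$ otherwise. The conditional mean of $A_i$ is at most $\lambda$ in the first case and zero in the second. By \eqref{eq:pdl}, the expected return of $X$ is at most $V_i(t,x)+\lambda$.

View both trajectories in $\RR^d$. Assumption \ref{A2} gives
\[
\EE|X_{s+h}-Y_{s+h}|^2\le(1+Ch)\,\EE|X_s-Y_s|^2+Ch\,\PP\big((s,X_s)\in E\big).
\]
Hence $\EE|X_s-Y_s|^2\le C\Theta$, where $\Theta\le1$ is the expected time that $X$ spends in $E$. By \ref{A2} again, the two expected returns differ by at most $C\sqrt\Theta$. Proposition \ref{prop:occ}(i) now yields
\[
V^*(t,x)-V_i(t,x)\le\lambda+C\big(h+|E|^{1/(2d+2)}\big)^{1/2}.
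\]
We conclude with \eqref{eq:Esmall}, $h<\zeta^{1/4}$ and $V_n\ge V_i-\sqrt\zeta$. \qed

\paragraph{The stationary case.}
For $h\ge\zeta^{1/4}$, use the classical bound $Ce^{-\rho hn}+C\delta/h$ for approximate policy iteration \cite{bt}. Otherwise the first step applies on a unit time interval, on which the discount factor is at least $e^{-\rho}$. In the second step, compare the trajectories up to an integer time $T$, applying Proposition \ref{prop:occ}(i) on each unit interval. The last display becomes
\[
V^*-V_i\le C\lambda+Ce^{-\rho T}+Ce^{CT}\big(h+|E|^{1/(2d+2)}\big)^{1/2}.
\]
It remains to take $T=\lceil c\ln(1/\zeta)\rceil$ with $c$ small.

\subsection{Construction of the rewards for Theorem \ref{thm:lower}}\label{app:construction}

\paragraph{Parameters.}
Let $m$ be a large integer and set
\[
L=\lceil(\ln m)^2\rceil,\quad \eta=e^{-L},\quad \omega=\eta^{10},\quad
R=\lceil3\sqrt{mL}\rceil,\quad B=L^2R,\quad \Lambda=10R\sqrt L .
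\]
Fix a depth $J\ge1$ and put $s_j=B^{-j}/(4RJ)$ for $0\le j\le J$. In the \emph{units of depth $j$}, lengths are divided by $s_j$ and times by $s_j^2$. We use the maximum norm on $\RR^2$. Write $\Ev=2\ZZ$, $\Od=2\ZZ+1$ and $d_j(x)=\dist(x/s_j,\Ev^2)$. Define
\begin{align*}
Z_j(\gamma)&=\{x: d_i(x)\le\gamma\text{ for all }i<j\},\\
Z_j^-(\gamma)&=\{x: d_i(x)\le\gamma-s_{j-1}/(8s_i)\text{ for all }i<j\}.
\end{align*}
These sets are periodic, and they are the whole plane for $j=0$. Note that $Z_j(\frac38)\subset Z_j^-(\frac34)$. Since $B\ge16\Lambda+1$, any point $y$ within distance $2\Lambda s_j$ of $Z_j^-(\gamma)$ satisfies
\begin{equation}\label{eq:zones}
y\in Z_j(\gamma),\qquad\text{and}\qquad y\in Z^-_{j+1}(\gamma)\ \text{ if }\ d_j(y)\le\gamma-\tfrac18 .
\end{equation}

\paragraph{Phases.}
An \emph{instruction} asks, on some set of times and positions, that a coordinate $x_i$ be \emph{slow} ($a_i=\eta$) or \emph{fast} ($a_i=1$). A \emph{block of depth $j$} is a time interval of length $R^2$, in the units of depth $j$, divided into phases. Slow instructions hold on the whole closed phase. Fast instructions hold on the phase minus a margin of length $\omega$ at each end. Except in Rest, the instructions apply only at positions in $Z_j(\frac34)$. In the units of depth $j$, the phases are as follows.
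\begin{itemize}
\item $\Send(i,S)$, for $S\in\{\Ev,\Od\}$, has length $L$. The coordinate $x_i$ is slow where $\dist(x_i,S)\le\eta$ and fast where $\dist(x_i,S)\ge2\eta$. The other coordinate is slow.
\item $\Send(i,\Od\,|\,v)$ depends on a \emph{test} $v$, which is a function of the other coordinate. It is $\Send(i,\Od)$ with two changes: the fast instruction applies only where $v\le\frac14$, and $x_i$ is also slow where $v\ge\frac12$.
\item Call has length $L^{-4}=R^2/B^2$ and is filled by a block of depth $j+1$. In addition, each $x_i$ is slow where $\dist(x_i,\Od)\le\eta$.
\item Shake has length $1/L$. Both coordinates are fast.
\item Rest has length $2$. Both coordinates are slow on the whole torus. Its midpoint is the \emph{checkpoint} of the block.
\item Wait has no instruction. Its length makes the total equal to $R^2$.
\end{itemize}

\paragraph{Blocks.}
Let $v=\max\{\dist(x_1,\Ev),\dist(Bx_1,\Ev)\}$ and $v'=\dist(x_2,\Ev)$. A \emph{round} is the sequence of nine phases
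\begin{gather*}
\mathrm{Call},\quad \Send(2,\Od\,|\,v),\quad \mathrm{Call},\quad \Send(2,\Od\,|\,v),\\
\Send(1,\Od),\quad \Send(1,\Ev),\quad \Send(1,\Od\,|\,v'),\quad \Send(2,\Od),\quad \Send(2,\Ev).
\end{gather*}
It is designed to leave $x_1$ even exactly when $x_1$ was even and one of the Calls left $Bx_1$ even. The blocks are
\begin{align*}
j<J:&\quad \mathrm{Wait},\ \Send(1,\Ev),\ \Send(2,\Ev),\ m\text{ rounds},\ \mathrm{Shake},\ \mathrm{Rest};\\
j=J:&\quad \mathrm{Wait},\ \Send(1,\Ev),\ \Send(1,\Od),\ \mathrm{Shake},\ \mathrm{Rest}.
\end{align*}
At depth $J$, the phase $\Send(1,\Od)$ is the \emph{valve}. Its fast instruction is \emph{soft} at positions in $Z_J(\frac38)$. All other instructions are \emph{hard}.

We start from one block of depth $0$, labelled by the empty word $\emptyset$. In a block labelled $u$, both blocks in round $p$ are labelled $up$. The labels form an $m$-ary tree of depth $J$, and there are $(2m)^J$ valves.

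\paragraph{The reward.}
Return to the original units. For each coordinate, the set where it is instructed to be slow and the set where it is instructed to be fast are at distance at least $\omega s_J^2$ in $(t,x)$. Indeed, different phases are separated by the margins. Within a Send, the two sets are separated in space. Within a Call at depth $j$, all fast instructions lie in $\{d_j\le\frac34\}$, away from the odd lines.

Choose smooth periodic functions $\chi_i^{\rm slow}$, $\chi_i^{\rm fast}$ and $\chi^{\rm soft}$ with values in $[0,1]$. They equal $1$ on the slow, hard fast and soft sets respectively, and vanish at distance $\omega s_J^2/3$ from these sets. Mollified indicators do this with $C^k$ norms at most $C_{m,k}s_J^{-2k}$. For $\mu>0$, put
\begin{equation}\label{eq:amplitudes}
\ee=\mu\,\omega^2s_J^2\,m^{-J},\qquad \nu=\frac{\ee}{20L(2m)^Js_J^2}\le\mu .
\end{equation}
After the block of depth $0$, add a \emph{prize interval} of length $s_0^2/L$. Let $\psi$ be a probability density supported inside it, obtained by rescaling a fixed smooth bump. Let $\varphi:\RR\to[0,1]$ be smooth and $2$-periodic, equal to $1$ within distance $\frac14$ of $\Ev$, and zero at distance $\frac12$ or more. Define
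\[
r_{J,\mu}=\ee\,\psi(t)\varphi(x_1/s_0)
-\mu\sum_{i=1}^2\big(\chi_i^{\rm slow}\one_{a_i=1}+\chi_i^{\rm fast}\one_{a_i=\eta}\big)
-\nu\chi^{\rm soft}\one_{a_1=\eta}.
\]
The three terms are the prize, the hard penalty and the soft penalty. At every point some action has no penalty, so a myopic policy never pays one. The reward is supported in an interval $I$, made of the block and the prize interval, and
\begin{equation}\label{eq:size}
|I|\le\frac1{8J^2},\qquad \|r_{J,\mu}\|_{C^k}\le C_{m,k}\,\mu s_J^{-2k}.
\end{equation}

\subsection{Analysis of one reward}\label{app:lock}

Whenever we evaluate a process or a value function at a time, we round that time up to the grid.

\begin{proposition}\label{prop:lock}
Let $\kappa_0\in(0,1)$. For $m$ large enough there is $c_m\in(0,1)$ with the following property. Let $J\ge1$, $\mu>0$ and $h\le\omega s_J^2$. Suppose that $r=r_{J,\mu}$ on $I$. Suppose that after $I$ we have $\max_ar\ge0$ and $\sum_t h\max_{x,a}r(t,x,a)\le\ee/10$. Then every improving sequence started from a myopic policy satisfies
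\[
V^*-V_n\ge\tfrac23\ee\quad\text{at the start of $I$, for every $x$ and every }n<c_m\,m^{(1-\kappa_0)J}.
\]
\end{proposition}

Throughout the proof, $n\le m^J$ and $C$ denotes absolute constants. A quantity is \emph{negligible} if it is bounded by a function of $m$ alone that decays faster than every power of $m$. An event holds \emph{with high probability} (w.h.p.) if its complement has negligible probability. We put $\beta=m^{-q}$, where $q\ge2$ will be fixed in terms of $\kappa_0$ before $m$ is chosen.

The Riemann sum of $\psi$ on the grid lies in $[0.99,1.01]$. From the start of $I$ onwards, we therefore have
\begin{equation}\label{eq:range}
0\le V_0\le V_1\le\dots\le V_n\le2\ee .
\end{equation}

\paragraph{The iterates obey the hard instructions.}

\begin{lemma}\label{lem:obey}
From any starting point in $I\times\TT^2$, the expected time during which $\pi_n$ disobeys a hard instruction is at most $\omega s_J^2$. In the first half of every Rest, $\pi_n$ plays $(\eta,\eta)$ everywhere.
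\end{lemma}

\begin{proof}
The prize and the rewards after $I$ total at most $2\ee$, and $V_n\ge0$. The expected penalty is thus at most $2\ee$, and the expected time is at most $2\ee/\mu\le\omega s_J^2$.

Suppose that $\pi_i$ plays $(\eta,\eta)$ at all grid times of an initial part $[t_0,t_1]$ of a Rest. Let $t^+$ be the first grid time after $t_1$. From time $t\in[t_0,t_1]$, the position at $t^+$ is Gaussian with variance $\eta^2(t^+-t)$ in each coordinate. Changing the first action increases each variance by at most $h$. This changes the law by at most $2h/(\eta^2(t^+-t))$ in total variation. By \eqref{eq:range}, every other action has advantage at most
\[
-\mu+\frac{4\ee}{\eta^2(t^+-t)} .
\]
This is negative if $t\le t_1-4\ee/(\eta^2\mu)$, while $(\eta,\eta)$ has advantage zero. At such times \eqref{eq:imp} forces $\pi_{i+1}$ to play $(\eta,\eta)$. The policy $\pi_0$ obeys on the whole Rest, and $4m^J\ee/(\eta^2\mu)\le s_J^2$. The claim follows by induction.
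\end{proof}

We now work in a block of depth $j$, in its own units. The time step is then at most $\omega$. Under any strategy, each coordinate is a martingale with conditionally Gaussian increments and variance rate at most one. Over a duration $t$,
\begin{equation}\label{eq:gauss}
\PP\big(\text{the displacement ever exceeds }y\big)\le4\exp\Big(-\frac{y^2}{2(t+\omega)}\Big).
\end{equation}
In particular, the trajectory stays within $\Lambda$ of its starting point during the block, except with probability $\eta^{40}$.

Call \emph{violation time} the time spent disobeying the block's own instructions, when these are extended from $Z_j(\frac34)$ to the whole plane. Suppose that $j<J$ and that the trajectory starts within distance $1$ of $Z_j^-(\frac34)$. By \eqref{eq:zones} and Lemma \ref{lem:obey}, the expected violation time under $\pi_n$ is at most $\omega+(R^2+1)\eta^{40}\le2\omega$. The following lemma then applies; it is proved in Appendix \ref{app:moves}. We call a function \emph{biaffine} if it is a linear combination of $1,x_1,x_2,x_1x_2$.

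\begin{lemma}\label{lem:moves}
Consider a strategy whose expected violation time in a block is at most $3\omega$.
\begin{enumerate}[(i)]
\item W.h.p., each coordinate moves by less than $1/100$ during a Call or a Shake. W.h.p., it moves by less than $\sqrt\eta$ from the start of a phase, for as long as it is instructed to be slow in that phase.
\item Consider a complete Send of $x_i$ to $S$, on the event that its test, if any, stays at most $\frac14$. W.h.p., $x_i$ ends within $\sqrt\eta$ of $S$. The same holds at the end of each later phase, for as long as the instructions make $x_i$ slow within distance $\eta$ of $S$.
\item Suppose that on an interval $[t,t']$ each $x_i$ is instructed to be slow within distance $\eta$ of a set $S_i\in\{\Ev,\Od\}$. Let $G$ be bounded, continuous, and biaffine on each cell of the grid with vertices $S_1\times S_2$. Then $|\EE G(X_{t'})-\EE G(X_t)|$ is at most a negligible multiple of $\|G\|_\infty$.
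\end{enumerate}
\end{lemma}

We say that a coordinate is \emph{at} $S$ if it is within $\eta^{1/3}$ of $S$. A block has $O(m)$ phases, so the high-probability statements hold simultaneously for all of them.

\paragraph{The prize can be collected.}

\begin{lemma}\label{lem:open}
At the start of $I$, we have $V^*\ge0.85\,\ee$ everywhere.
\end{lemma}

\begin{proof}
We define a history-dependent strategy. In a Send of $x_i$ other than a valve, it prefers $a_i=1$ if there is no test, or if the test was at most $\frac38$ at the start of the phase. In all other cases it prefers $a_i=\eta$. It plays the preferred value unless that value incurs a hard penalty, in which case it plays the other one. It pays no hard penalty, and its soft penalty is at most $\nu(2m)^J(L+1)s_J^2\le\ee/10$.

In a Send with a test, the test varies w.h.p.\ by less than $B\sqrt\eta<1/40$. As long as this is so, the strategy either behaves as in a Send without a test, or keeps $x_i$ slow. Parts (i) and (ii) of Lemma \ref{lem:moves} apply to these two cases with the same proofs.

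We claim that a block of depth $j$ started in $Z_j^-(\frac14)$ ends with $\dist(x_1,\Ev)\le\frac18$, with conditional probability at least $1-\beta$ given the past. Call this a success. If $j=J$, the trajectory stays in $Z_J(\frac14)$ w.h.p.\ by \eqref{eq:zones}. The coordinate $x_1$ is sent to $\Ev$, is slow in the valve, and moves little afterwards. The claim follows.

Let $j<J$ and assume the claim at depth $j+1$. Consider a round that starts with both coordinates at $\Ev$. The following statements hold w.h.p. By \eqref{eq:zones}, its first Call starts in $Z^-_{j+1}(\frac14)$. If $v\le\frac38$ after this Call, which is the case if the Call succeeds, then $x_2$ is sent to $\Od$ and stays there through the seventh phase. Otherwise $x_2$ is kept slow, the second Call also starts in $Z^-_{j+1}(\frac14)$, and the same reasoning applies to it. Thus, unless both Calls start in that set and fail, $v'\ge\frac12$ throughout the seventh phase. The round then ends with both coordinates at $\Ev$.

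The first round starts with both coordinates at $\Ev$ w.h.p. The block therefore fails with probability at most $m\beta^2$ plus a negligible term, which is less than $\beta$. This proves the claim.

Apply the claim at depth $0$. By \eqref{eq:gauss}, $x_1$ moves by less than $1/100$ in the prize interval w.h.p., so the expected prize is at least $0.95\,\ee$. After $I$, play myopically.
\end{proof}

\paragraph{Two obstacles make an obstacle.}
A word $u$ of length $j$ \emph{obstructs} a policy if every block labelled $u$, started anywhere in $Z_j^-(\frac34)$, ends with $\dist(x_1,\Od)\le\frac18$ with probability at least $1-\beta$.

\begin{lemma}\label{lem:closed}
Let $u$ have length $j<J$.
\begin{enumerate}[(i)]
\item If two children of $u$ obstruct $\pi_n$, then $u$ obstructs $\pi_n$.
\item Suppose that $up'$ obstructs $\pi_n$. Start $\pi_n$ in a block labelled $u$, during a Call of a round $p<p'$, within distance $1$ of $Z_j^-(\frac34)$. With probability at least $1-3\beta$, at the end of the last round $x_1$ is at $\Od$ and $x_2$ is at $\Ev$.
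\end{enumerate}
\end{lemma}

\begin{proof}
Say that a Call \emph{leaks} if it starts in $Z^-_{j+1}(\frac34)$ and ends with $\dist(Bx_1,\Od)>\frac18$. We work on the high-probability event of Lemma \ref{lem:moves}(i)--(ii), with a trajectory that stays within $\Lambda$ of its start. Every round begun after the starting time then starts and ends with $x_2$ at $\Ev$. We claim that such a round ends with $x_1$ at $\Od$ if it starts with $x_1$ at $\Od$, or if neither of its Calls leaks.

If $\dist(x_1,\Ev)>\frac58$ at the start of the first Call, then $v\ge\frac12$ throughout the following Send. Otherwise the Call starts in $Z^-_{j+1}(\frac34)$, by \eqref{eq:zones}. If it does not leak, it ends with $\dist(Bx_1,\Ev)\ge\frac78$, and again $v\ge\frac12$ throughout the Send. In both cases $x_2$ remains near $\Ev$, and the argument repeats for the second Call. If the round starts with $x_1$ at $\Od$, the first case applies to both Calls. It follows that $v'\le\frac14$ throughout the seventh phase, which sends $x_1$ to $\Od$. The claim is proved.

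Consequently, $x_1$ can fail to be at $\Od$ after the last round only if each of these rounds contains a leak. By the Markov property, a round whose label obstructs $\pi_n$ contains a leak with conditional probability at most $2\beta$. This gives (ii). In (i), the failure probability is at most $4\beta^2$ plus a negligible term, and Shake and Rest move $x_1$ by less than $1/50$ w.h.p.
\end{proof}

\paragraph{An obstacle hides the prize.}
Put $W_0=V_0$ and $W_i=V_i-V_{i-1}$ for $i\ge1$. For a word $u$ of length $j$, define, in the units of depth $j$,
\begin{equation}\label{eq:D}
D_n(u)=\sup_{t_*,\,z}\ \sum_{i=0}^n\ \min_{\ell\text{ biaffine}}\int_{\RR^2}|W_i(t_*,x)-\ell(x)|\,e^{-|x-z|/R}\,dx .
\end{equation}
Here $t_*$ ranges over the checkpoints of the blocks labelled $u$, and $z$ ranges over $Z_j(\frac38)$. Biaffine functions are removed because every action preserves their expectation. Thus $D_n(u)$ measures the total incentive that has reached $u$. It is nondecreasing in $n$, and \eqref{eq:range} gives
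\begin{equation}\label{eq:root}
D_n(\emptyset)\le16R^2\ee .
\end{equation}

\begin{lemma}\label{lem:screen}
There is an absolute constant $C_0$ such that the following holds for $m$ large enough.
\begin{enumerate}[(i)]
\item For every child $up$ of $u$, we have $D_n(up)\le m^{C_0}D_n(u)$.
\item If some $up'$ with $p'>p$ obstructs all of $\pi_0,\dots,\pi_n$, then $D_n(up)\le\beta m^{C_0}D_n(u)$.
\item If $u$ is a leaf, $n<m^J$ and $D_n(u)\le D_*:=\eta^{15}\ee(2m)^{-J}$, then $u$ obstructs $\pi_{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First step: eliminating the running rewards.}
Fix a block labelled $u$, of depth $j$, and $z\in Z_j(\frac38)$. Let $w(x)=e^{|x-z|/R}$. Let $\ell_i$ attain the minimum in \eqref{eq:D} and let $e_i$ be its value, so that $\sum_ie_i\le D_n(u)$. By \eqref{eq:gauss}, any trajectory started at $x$ satisfies $\EE w(X_t)^2\le Cw(x)^2$ during the block.

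Let $t_r$ be the start of Rest and put $F_i=W_i(t_r,\cdot)-\ell_i$. By Lemma \ref{lem:obey}, $F_i$ is the convolution of $W_i(t_*,\cdot)-\ell_i$ with a Gaussian of variance between $\eta^2/2$ and $2\eta^2$. Hence
\begin{equation}\label{eq:F}
|F_i|+|\nabla F_i|\le C\eta^{-3}e_i\,w .
\end{equation}

Let $t\le t_r$ be a grid time of the block, and let $P_l$ be the transition kernel of $\pi_l$ from $t$ to $t_r$. By \eqref{eq:imp}, $W_i$ is a supermartingale under $\pi_i$ for $i\ge1$. The same holds for $i=0$, since $\pi_0$ earns zero in the block. Moreover all rewards in the block are nonpositive, and $P_l\ell=\ell$ for biaffine $\ell$. Therefore
\[
W_i(t,\cdot)-\ell_i\ge P_iF_i,\qquad \sum_{i=0}^n\big(W_i(t,\cdot)-\ell_i\big)\le\sum_{i=0}^nP_nF_i .
\]
If real numbers satisfy $y_i\ge-\epsilon_i$ and $\sum y_i\le\sum\epsilon_i$, with $\epsilon_i\ge0$, then $\sum|y_i|\le3\sum\epsilon_i$. For any $x$ and any numbers $\phi_i$, we deduce
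\begin{equation}\label{eq:key}
\sum_{i=0}^n|W_i(t,x)-\ell_i(x)-\phi_i|\le3\sum_{i=0}^n\max_{l\le n}|P_lF_i(x)-\phi_i| .
\end{equation}
Taking $\phi_i=0$ and using \eqref{eq:F} gives, for every $x$,
\begin{equation}\label{eq:crude}
\sum_{i=0}^n|W_i(t,x)-\ell_i(x)|\le C\eta^{-3}D_n(u)\,w(x).
\end{equation}

\emph{Second step: proof of (iii).}
Start the block at time $t_0$ from $x\in Z_J^-(\frac34)$. If no point of $Z_J(\frac38)$ lies within $\Lambda$ of $x$, a soft instruction is met with probability at most $\eta^{40}$. Otherwise take such a point as $z$. By \eqref{eq:imp}, the expected penalty paid by $\pi_{n+1}$ between $t_0$ and $t_r$ is at most
\[
P_{n+1}V_n(t_r,\cdot)(x)-V_n(t_0,x).
\]
Subtract $\sum_i\ell_i$ from both terms and apply \eqref{eq:crude} at $t_r$ and at $t_0$. The penalty is at most $C\eta^{-3}e^{\Lambda/R}D_*\le\eta^{-4}D_*$. The soft penalty has rate $\nu s_J^2$ in these units, so the soft instruction is disobeyed for an expected time at most $20L\eta^{11}\le\omega$. In both cases the expected violation time is at most $3\omega$. By Lemma \ref{lem:moves}, w.h.p.\ the valve sends $x_1$ to $\Od$ and the block ends within $\frac18$ of $\Od$.

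\emph{Third step: replacing $\eta^{-3}$ by a power of $m$.}
Now let $j<J$ and $z\in Z_{j+1}(\frac38)$. Let $t$ be the checkpoint of a block labelled $up$ inside our block, and let $|x-z|\le\frac12$. Let $t_s$ be the start of Shake. Under $\pi_l$, write
\[
X_{t_r}=X_{t_s}+\Xi+\Delta,
\]
where $\Xi$ is the increment that the same noise would produce under the action $(1,1)$. It is Gaussian and independent of $X_{t_s}$. The action differs from $(1,1)$ only in the margins or during violations, so $\EE|\Delta|^2\le C\omega$. By \eqref{eq:F}, the convexity of $w$ and the Cauchy--Schwarz inequality, omitting $\Delta$ changes $\EE F_i(X_{t_r})$ by at most $C\eta^{-3}\sqrt\omega\,e_i=C\eta^2e_i$.

The function $\EE F_i(\cdot+\Xi)$ is the convolution of $W_i(t_*,\cdot)-\ell_i$ with a Gaussian of variance between $1/(2L)$ and $1$. It and its gradient are thus bounded by $CL^{3/2}e_iw$. Multiply it by a $1$-Lipschitz cutoff that equals $1$ within distance $2\Lambda$ of $z$ and vanishes beyond $3\Lambda$. Call the result $G_i$. Since $e^{3\Lambda/R}\le m^C$, the supremum norm and the Lipschitz constant of $G_i$ are at most $m^Ce_i$. By \eqref{eq:gauss} and Cauchy--Schwarz, the cutoff changes the expectation by a negligible multiple of $e_i$. Therefore
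\begin{equation}\label{eq:G}
|P_lF_i(x)-\EE^{\pi_l}G_i(X_{t_s})|\le\beta e_i,\qquad\text{and so}\qquad |P_lF_i(x)|\le m^Ce_i .
\end{equation}

\emph{Fourth step: an obstacle erases the dependence on the policy.}
Assume the hypothesis of (ii). Let $I_i^S$ denote piecewise linear interpolation in $x_i$ with nodes in $S$. It does not increase the supremum norm. By Lemma \ref{lem:closed}(ii), replacing $G_i$ by $I_1^\Od I_2^\Ev G_i$ changes $\EE^{\pi_l}G_i(X_{t_s})$ by at most $\beta m^Ce_i$.

Between $t$ and $t_s$, call \emph{barrier} of a coordinate the set $\Ev$ while it is being sent to $\Ev$, and the set $\Od$ at all other times. Each coordinate is always instructed to be slow within distance $\eta$ of its barrier. A barrier changes only at the end of a complete Send, without a test, to that barrier.

We move backwards from $t_s$ to $t$, keeping a function that is biaffine on the cells of the current barriers. On an interval where the barriers are constant, Lemma \ref{lem:moves}(iii) shows that its expectation changes negligibly. At a change of barrier, the coordinate concerned is w.h.p.\ within $\sqrt\eta$ of the earlier barrier, by Lemma \ref{lem:moves}(ii). We may thus replace the function by its interpolant on that barrier, again with a negligible error. All these errors are relative to $m^Ce_i$, and there are $O(m)$ of them.

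At time $t$ both barriers are $\Od$. The resulting function depends only on $G_i$ and on the list of phases, and not on $l$ or $x$. Since $d_j(z)\le\frac38$, the square $|x-z|\le\frac12$ lies in one cell of $\Od\times\Od$. Let $\phi_i$ be the biaffine function that agrees with the result on this cell. With \eqref{eq:G}, we have proved
\begin{equation}\label{eq:screened}
\max_{l\le n}|P_lF_i(x)-\phi_i(x)|\le\beta m^Ce_i\quad\text{for }|x-z|\le\tfrac12 .
\end{equation}
Moreover $|\phi_i(x)|\le m^Ce_i(1+|x-z|)^2$ on the whole plane.

\emph{Fifth step: proof of (i) and (ii).}
Take $\phi_i=0$ in case (i), and the functions above in case (ii). Use the biaffine functions $\ell_i+\phi_i$ in the definition of $D_n(up)$. Written in the units of depth $j$, the quantity to bound is
\[
B^2\int_{\RR^2}\sum_{i=0}^n|W_i(t,x)-\ell_i(x)-\phi_i(x)|\,e^{-L^2|x-z|}\,dx .
\]
On $|x-z|\le\frac12$, combine \eqref{eq:key} with \eqref{eq:G} or \eqref{eq:screened}. This region contributes at most $m^CD_n(u)$ in case (i), and $\beta m^CD_n(u)$ in case (ii). By \eqref{eq:crude} and the growth of $\phi_i$, the rest of the plane contributes at most $m^C\eta^{-3}e^{-L^2/4}D_n(u)$. This is a negligible multiple of $D_n(u)$.
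\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lock}]
Put $D_{-1}=0$. A leaf $u$ is \emph{closed at stage $n$} if $D_{n-1}(u)\le D_*$. Any other word is closed at stage $n$ if at least two of its children are. A word closed at stage $n$ is closed at all earlier stages. Every leaf obstructs $\pi_0$, by Lemma \ref{lem:moves}, since $\pi_0$ obeys all instructions. Lemmas \ref{lem:screen}(iii) and \ref{lem:closed}(i) then show that a word closed at stage $n$ obstructs $\pi_0,\dots,\pi_n$.

\emph{Few useful leaves open at each stage.}
Set $\theta=\kappa_0/(2C_0+2)$ and $q=\lceil1/\theta\rceil$, so that $m\beta^\theta\le1$. Lemma \ref{lem:screen}(ii) applies to all closed children of a word except the last one. Hence
\[
\sum_{p:\ up\text{ closed at stage }n}D_n(up)^\theta\le m^{C_0\theta}(1+m\beta^\theta)D_n(u)^\theta\le2m^{C_0\theta}D_n(u)^\theta .
\]
Let $\mathcal L_n$ be the set of leaves that are closed at stage $n$ together with all their ancestors. Iterating and using \eqref{eq:root}, we get
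\[
\sum_{u\in\mathcal L_n}D_n(u)^\theta\le(2m^{C_0\theta})^J(16R^2\ee)^\theta .
\]
A leaf that is not closed at stage $n+1$ has $D_n(u)>D_*$. The number of such leaves in $\mathcal L_n$ is therefore at most
\[
M_J=C_m\,(4m^{\kappa_0/2})^J,\qquad C_m=(16R^2\eta^{-15})^\theta .
\]

\emph{Many useful leaves must open.}
Let $n_u\ge1$ be the first stage at which $u$ is not closed, and suppose that $n_\emptyset\le m^J$. If $u$ is not a leaf and $n_u$ is finite, at least $m-1$ children satisfy $n_{up}\le n_u$. There are thus at least $(m-1)^J$ paths from the root to a leaf along which $n_u$ is nonincreasing. The leaf $u$ of such a path belongs to $\mathcal L_{n_u-1}$ and is not closed at stage $n_u\le n_\emptyset$. It follows that $(m-1)^J\le n_\emptyset M_J$. For large $m$, we obtain in all cases
\[
n_\emptyset\ge c_m\,m^{(1-\kappa_0)J},\qquad c_m=1/C_m .
\]

\emph{Conclusion.}
For $n<n_\emptyset$, the root obstructs $\pi_n$. By \eqref{eq:gauss}, the probability of earning any part of the prize is then at most $2\beta$. Counting the rewards after $I$, we get $V_n\le0.15\,\ee$ at the start of $I$. Lemma \ref{lem:open} completes the proof.
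\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $\kappa_0>0$ so small that
\[
\frac{1+\kappa_0}{1-\kappa_0}\le\min\Big\{\frac1{1-\kappa},\ \frac{k+3}{k+2}\Big\},
\]
and then fix $m$ large. This fixes $\eta$. Constants may now depend on $m$ and $k$. Let $\bar s_J=B^{-J}/(4RJ)$ be the finest scale in the construction of depth $J$. Since $B^2\le16mL^5$,
\begin{equation}\label{eq:fine}
\bar s_J^{\,2}\ge c\,m^{-(1+\kappa_0)J}.
\end{equation}

\emph{Proof of (a).}
Take $\mu_J=2^{-J}\bar s_J^{\,2k}$, and let $\ee_J$ be given by \eqref{eq:amplitudes}. Place the rewards $r_{J,\mu_J}$, $J=1,2,\dots$, on consecutive time intervals in this order. By \eqref{eq:size} they fit in $[0,1]$, and their sum $r$ converges in $C^k$.

Suppose that $h\le\omega\bar s_J^{\,2}$. For $J'>J$ we have $\ee_{J'}\le m^{J-J'}\ee_J$. The step $h$ is shorter than the $J$-th prize interval, so the Riemann sum of the $J'$-th density $\psi$ is at most an absolute constant times $(J'/J)^2$. For large $m$, the later prizes therefore total at most $\ee_J/10$, and Proposition \ref{prop:lock} applies to the $J$-th interval. Since $V^*-V_n$ is a supermartingale under $\pi_n$, its lower bound passes back to time $0$:
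\begin{equation}\label{eq:final}
V^*(0,x)-V_n(0,x)\ge\tfrac23\ee_J\qquad\text{if }h\le\omega\bar s_J^{\,2}\text{ and }n<c_m\,m^{(1-\kappa_0)J}.
\end{equation}

Given $n\ge1$, take the least $J\ge1$ satisfying the second condition. Then $m^J\le Cn^{1/(1-\kappa_0)}$. By \eqref{eq:fine}, the first condition holds whenever $n\le ch^{-(1-\kappa)}$ with $c$ small enough. Finally,
\[
\ee_J=\omega^2(2m)^{-J}\bar s_J^{\,2k+2}\ge c\,m^{-(1+\kappa_0)(k+2)J}\ge c\,n^{-(k+3)} .
\]

\emph{Proof of (b).}
Take $\mu_J=2^{-J}\bar s_J^{\,2J}$ instead. By \eqref{eq:size}, the sum converges together with its derivatives of every order. The bound \eqref{eq:final} is unchanged. We now have $\ee_J\ge e^{-CJ^2}$ and $J\le C(1+\ln n)$.

\emph{Proof of (c).}
Take the largest $J\ge1$ such that $h\le\omega\bar s_J^{\,2}$. If there is none, the range of $n$ is empty for small $c$. Use the single reward $r_{J,1}$. By \eqref{eq:fine} applied to $J+1$, we have $m^{(1-\kappa_0)J}\ge ch^{-(1-\kappa)}$. Proposition \ref{prop:lock} gives an error of at least $\frac23\ee$ in the required range of $n$, and this passes to time $0$ as above. On the other hand, $0\le V_0\le V^*\le1.01\,\ee$. \qed

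\section{Technical results}\label{app:tech}

\subsection{Proof of Proposition \ref{prop:classical}}

The sum in \eqref{eq:pdl} telescopes, which proves the identity. Applied to $\pi=\pi_n$ and the strategy $\pi_{n+1}$, it gives both monotonicity statements.

Consider a $\delta$-greedy sequence and let $\Delta_n(t)=\sup_x(V^*-V_n)(t,x)$. In the one-step equation for $V_{n+1}(t,x)$, bound $V_{n+1}(t+h,\cdot)$ below by $V_n(t+h,\cdot)-\delta$, and then use \eqref{eq:greedy}. This gives
\[
V_{n+1}(t,x)\ge\max_a\big\{h\,r(t,x,a)+\EE[V_n(t+h,X_{t+h})\,|\,x,a]\big\}-2\delta .
\]
Hence $\Delta_{n+1}(t)\le\Delta_n(t+h)+2\delta$. Since $\Delta_n(1)=0$, the result follows after $N$ steps. \qed

\subsection{Proof of Proposition \ref{prop:occ}}

We use two known estimates. The first is Krylov's estimate \cite[Chapter 2]{krylov}. The second is the quantitative form, for It\^o processes, of the Krylov--Safonov estimate \cite{ks}; see \cite{krylov23}, where unbounded drifts are also allowed.

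\begin{theorem}\label{thm:krylov}
Let $Y_s=x+\int_0^s\bar b_u\,du+\int_0^s\bar\sigma_u\,dW_u$ in $\RR^d$. Suppose that the coefficients are progressively measurable and bounded by $K$, and that $\bar\sigma\bar\sigma^\top\ge K^{-1}I_d$. There are $C,p_0,\tau_0>0$, depending only on $d$ and $K$, such that:
\begin{enumerate}[(i)]
\item for every Borel $f\ge0$, we have $\EE\int_0^1f(s,Y_s)\,ds\le C\|f\|_{L^{d+1}([0,1]\times\RR^d)}$;
\item if $\tau\le\tau_0$ and a Borel set $\Gamma$ fills a proportion $\vartheta$ of $[\tau,2\tau]\times B(x,\sqrt\tau)$, then $\EE\int_0^{2\tau}\one_\Gamma(s,Y_s)\,ds\ge C^{-1}\tau\vartheta^{p_0}$.
\end{enumerate}
\end{theorem}

Realise the noise in \eqref{eq:euler} as Brownian increments, and freeze the coefficients during each step. This extends $X$ to an It\^o process as in Theorem \ref{thm:krylov}; after time $1$ we continue it as a Brownian motion. Let $t'\in\GG$ and $s\in[t',t'+h/2]$. Given the past at time $s$, the variable $X_{t'+h}$ is Gaussian. Its mean is within $Kh$ of $X_s$, and its covariance lies between $chI_d$ and $ChI_d$. Let $E_t$ be the periodic section of $E$ at time $t$, with $E_1=\emptyset$. Comparing densities gives
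\begin{equation}\label{eq:sandwich}
c\,f_-(s,X_s)\le\PP(X_{t'+h}\in E_{t'+h}\,|\,\mathcal F_s)\le C f_+(s,X_s).
\end{equation}
Here $f_-(s,y)$ is the proportion of $B(y,\sqrt h)$ that lies in $E_{t'+h}$. Similarly, $f_+(s,y)$ is the measure of $E_{t'+h}$ under $\mathcal N(y,C'hI_d)$, for a large constant $C'$. Set $f_\pm=0$ at all other times. Both functions take values in $[0,1]$. For $s\in[t',t'+h/2]$, their integral over the torus is the volume of $E_{t'+h}$.

\emph{Proof of (i).}
Averaging \eqref{eq:sandwich} over $s$ gives $\Theta_E(t,x)\le h+C\,\EE\int_t^1f_+(s,X_s)\,ds$. For each unit lattice cube $Q$, Cauchy--Schwarz and Theorem \ref{thm:krylov}(i) give
\[
\EE\int_t^1(f_+\one_Q)(s,X_s)\,ds\le C\,\PP(X\text{ visits }Q\text{ before time }1)^{1/2}\,|E|^{1/(2d+2)} .
\]
By the Gaussian tails of $X$, the square roots have a bounded sum over $Q$.

\emph{Proof of (ii).}
Let $\bar f(t,x)$ be the mean of $f_-$ on $[t+\tau,t+2\tau]\times B(x,\sqrt\tau)$. The set $\{f_-\ge\bar f(t,x)/2\}$ fills a proportion at least $\bar f(t,x)/2$ of this cylinder. With $p=p_0+1$, Theorem \ref{thm:krylov}(ii) and \eqref{eq:sandwich} give $\Theta_E\ge c\tau\bar f^{\,p}$. By Jensen's inequality, $\|\bar f\|_1\le C(\|\Theta_E\|_1/\tau)^{1/p}$.

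Each $s\in[2\tau,1]$ lies in $[t+\tau,t+2\tau]$ for at least $\tau/(2h)$ grid times $t$. Therefore
\[
\|\bar f\|_1\ge\frac12\int_{2\tau}^1\int_{\TT^d}f_-\ge\frac14\big(|E|-4\tau\big),
\]
which proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:moves}}\label{app:moves}

Let $\bar h\le\omega$ be the time step in the units of the block.

\emph{Proof of (i).}
A Call or a Shake lasts at most $1/L$, so the first claim follows from \eqref{eq:gauss}. For the second, stop the coordinate when the phase ends or when it ceases to be instructed to be slow. The stopped martingale has variance at most $\eta^2(L+1)+3\omega$. By Doob's inequality, it moves by $\sqrt\eta$ with negligible probability.

\emph{Proof of (ii).}
Let $f$ be the convolution of $y\mapsto\sin(\frac\pi2\dist(y,S))$ with a standard mollifier supported in $[-\eta,\eta]$. Then
\[
\dist(\cdot,S)-C\eta\le f\le C\big(\dist(\cdot,S)+\eta\big),\qquad 0\le f\le1,\qquad |f''|\le C/\eta,\qquad |f'''|\le C/\eta^2 .
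\]
Moreover $f''=-\pi^2f/4$ at distance more than $\eta$ from $S$. By Taylor's formula, one step changes the conditional mean of $f(x_i)$ by at most $\bar h(\frac12a_i^2f''+C\eta)$.

If the slow instruction near $S$ is obeyed, then $\frac12a_i^2f''\le C\eta$. If in addition $a_i=1$ whenever $\dist(x_i,S)\ge2\eta$, then $\frac12a_i^2f''\le-f+C\eta$. Violations contribute at most $C\omega/\eta$ in total. Multiply $f(x_i)$ by the indicator that the test has not yet exceeded $\frac14$; this indicator is adapted and nonincreasing. By Gronwall's lemma, the expectation of the product at the end of the Send is at most $Ce^{-L}+C\eta\le C\eta$. During the later phases considered, we keep the indicator fixed, and the expectation grows by at most $CR^2\eta$. Markov's inequality at level $\sqrt\eta/2$ gives the result.

\emph{Proof of (iii).}
Assume $\|G\|_\infty=1$, so that $G$ is $C$-Lipschitz. Let $G_\eta$ be its convolution with a product mollifier supported in $[-\eta,\eta]^2$. Then $|G-G_\eta|\le C\eta$, and the third derivatives of $G_\eta$ are at most $C/\eta^2$. The derivative $\partial_i^2G_\eta$ is at most $C/\eta$ in absolute value and vanishes where $\dist(x_i,S_i)>\eta$. The mixed second derivative does not contribute to the mean of a step, since $\sigma$ is diagonal. Taylor's formula therefore gives
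\[
|\EE G(X_{t'})-\EE G(X_t)|\le C\eta+CR^2\big(\eta+\sqrt\omega\,\eta^{-2}\big)+C\omega/\eta ,
\]
which is negligible. \qed

\end{document}
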